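# The Price of Partial Hard-Wiring in Stable Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a partially hard-wired network must be to match a fully learnable Elman network. Consider tanh Elman networks whose feedback matrix has absolute row sums at most $\rho<1$ and whose output weights have absolute sum at most one. For stationary log-concave inputs, a hard-wired delay line followed by one learnable hidden layer reproduces any such network to root mean square error $\varepsilon$, with a number of learnable units polynomial in $1/\varepsilon$. This number depends on $\rho$, but not on the width, the input dimension, or the input weights. For arbitrary stationary inputs, if the external signal at each unit is bounded by $B$, then $(\log B)^{O(\log(1/\varepsilon))}$ units suffice. For delay-line networks with bounded output weights this order is also necessary, provided that $\rho\ge1/2$ and $B\ge\log^2(1/\varepsilon)$.

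## 1 Introduction

Feedback connections are the difficult part of training a recurrent network. Kuan & Hornik (1991) therefore proposed to fix them, and to train only a layer of feedforward hidden units together with the output layer. Standard back-propagation then applies, and they established its consistency and asymptotic normality. They also pointed out the weakness of the scheme: the best attainable fit depends on the hard-wiring and may be worse than that of a fully learnable Elman (1990) network. They left the size of this loss undetermined and suggested a search over hard-wirings.

Later work gives partial answers. Networks with fixed feedback are universal approximators (Boyd & Chua, 1985; Grigoryeva & Ortega, 2018). Rates that avoid the curse of dimensionality are available when the target is assumed to have an integral representation in the style of Barron (1993); see Gonon, Grigoryeva, & Ortega (2023, 2024). Miller & Hardt (2019) replace a stable recurrent network by a feedforward one, but need one hidden layer for each remembered time step. Kernel representations exist for residual recurrent tanh networks with small weights (Fermanian, Marion, Vert, & Biau, 2021) and for networks of fixed depth with norm bounds on every layer (Zhang, Lee, & Jordan, 2016). For logistic units, the latter bound is quasi-polynomial in $1/\varepsilon$ and grows at least exponentially with the weights.

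The obstacle is depth. Unfolded in time, an Elman network has infinitely many layers, while the partially hard-wired network has one learnable hidden layer. Removing even one layer can have an exponential cost (Eldan & Shamir, 2016). The general positive results known to us on removing layers in high dimension bound a Lipschitz constant and keep the error fixed (Safran, Eldan, & Shamir, 2019; Venturi, Jelassi, Ozuch, & Bruna, 2022; see also arXiv:2612.41251).

We show that for tanh networks, a bound on the feedback and output weights is enough to collapse all of this depth. First, for log-concave inputs and many related processes, polynomially many learnable units suffice, with no restriction on the input weights, the biases, the width, or the input dimension. No such bound holds if only the output layer is learnable, as in echo state networks (Jaeger, 2001). Second, for arbitrary stationary inputs the exponent of $1/\varepsilon$ grows only like $\log\log B$, where $B$ bounds the external signal at each unit. Third, for delay-line networks with bounded output weights we prove that this double logarithm cannot be removed, and that the exponent must grow as the stability margin shrinks. These results concern the best weights. We do not claim that back-propagation finds them.

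Section 2 describes the fully learnable networks, and section 3 the hard-wiring. Upper and lower bounds are stated in section 4, and section 5 contains closing comments. The appendix gives the proofs.

## 2 Stable Recurrent Networks

An Elman network with $k$ inputs and $n$ hidden units is given by

$$a_t=\tanh(Cx_t+Da_{t-1}+b),\qquad o_t=w'a_t+w_0,\qquad t\in\mathbb Z, \tag{1}$$

where tanh acts on each coordinate. Logistic units reduce to this form by an affine change of variables, which replaces $D$ by $D/4$.

Let $D_*$ be the matrix with entries $|D_{ij}|$, and let $\|\cdot\|_\infty$ denote the largest absolute row sum. Put

$$\gamma_r:=\|D_*^r\|_\infty^{1/2},\qquad \Gamma:=\sum_{r\ge0}\gamma_r,\qquad R:=\max(1,\|D\|_\infty),\qquad \kappa(D):=R^3\Gamma^2 .$$

The index $\kappa(D)$ is finite exactly when $D_*$ has spectral radius below one, a stability condition recommended by Yildiz, Jaeger, & Kiebel (2012). Three cases will be of interest.

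- If $\|D\|_\infty\le\rho<1$, then $\kappa(D)\le4/(1-\rho)^2$ for every $n$.
- If the Frobenius norm satisfies $|\mathrm{vec}(D)|\le\rho<1$, which is the constraint of Kuan & Hornik (1991), then $\kappa(D)\le4n^2/(1-\rho)^2$.
- A feedforward network with $J$ hidden layers is a network (1) with $D_*^J=0$ and an input held constant in time. Here $\kappa(D)\le J^2R^{J+2}$.

For $\kappa\ge1$, let $\mathcal E(\kappa)$ be the class of all networks (1) with $\kappa(D)\le\kappa$ and $\sum_{j=1}^n|w_j|\le1$. The width $n$ and the weights $C$, $b$, $w_0$ are arbitrary. The condition on $w$ fixes the scale on which errors are measured.

Since tanh has Lipschitz constant one, (1) has a unique solution for every input sequence. Write $X_t:=(x_t,\dots,x_{t-m+1})$, and let $f_m(X_t)$ be the value of $w'a_t$ when the recursion is started from $a_{t-m}=0$. The same Lipschitz bound gives

$$|o_t-w_0-f_m(X_t)|\le\gamma_m^2. \tag{2}$$

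## 3 A Problem-Independent Hard-Wiring

We hard-wire $l_r=k(m-1)$ linear recurrent units as a delay line, so that the recurrent variables are $r_t=(x_{t-1},\dots,x_{t-m+1})$. With $l_f$ feedforward hidden units, the output is

$$F(X_t,\theta)=\sum_{j=1}^{l_f}W_j\tanh(c_j'x_t+d_j'r_t+\beta_j)+W_0,\qquad |W_j|\le1\quad(1\le j\le l_f), \tag{3}$$

where $\theta$ collects the learnable weights $W_j,c_j,d_j,\beta_j$.

Linear recurrent units are only a convenience for the upper bounds. One may instead use blocks of tanh units,

$$r_t^{(1)}=\tanh(\sigma x_{t-1}),\qquad r_t^{(\ell)}=\tanh(\sigma r_{t-1}^{(\ell-1)}).$$

These satisfy the constraint of Kuan & Hornik when $0<\sigma<(km)^{-1/2}$, and $\sigma^{-\ell}r^{(\ell)}_t\to x_{t-\ell}$ as $\sigma\to0$. After rescaling the $d_j$, the output converges boundedly to (3). Theorem 4.3 below therefore holds for their architecture, with the same numbers of units, once $\sigma$ is small enough for the problem at hand.

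## 4 Approximation Properties of the Network

We write $\|\cdot\|$ for the norm of $L_2(P)$. The letters $c$ and $C_0,C_1,\dots$ denote positive absolute constants.

**Definition 4.1.** A *ridge product of order* $d$ is a product of $d$ factors, each of the form $\tanh z$ or $(1+\mathrm iz)^{-1}$, where each $z$ is a real affine function of $X_t$.

Our first result removes the nesting in (1). None of its bounds involves $m$, $n$, $k$, $C$ or $b$.

**Lemma 4.2.** *For every network in $\mathcal E(\kappa)$ and all integers $m,q\ge1$, there are countably many ridge products $\Pi_\iota$ of order $2q$ and complex numbers $\lambda_\iota$ such that*

$$\sum_\iota|\lambda_\iota|\le7^q,\qquad \sup_{X_t}\Big|f_m-\sum_\iota\lambda_\iota\Pi_\iota\Big|\le120\,\kappa\, e^{-q/(60\kappa)}.$$

*The argument of each tanh factor is a coordinate of some $Cx_{t-\ell}+b$.*

The proof writes $f_m$ exactly as an entry of the inverse of a well-conditioned operator on a tree. The link between tree recursions and resolvents is familiar from localization theory (Abou-Chacra, Thouless, & Anderson, 1973) and from quantum formula evaluation (Farhi, Goldstone, & Gutmann, 2008). The inverse is then expanded in Chebyshev polynomials, as in Demko, Moss, & Smith (1984).

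To pass from products to sums we need conditions on the environment. Call a finite measure *log-concave* if it has a log-concave density on some affine subspace; point masses are included.

**A.1.** The input process $\{x_t\}$ is stationary.

**A.2.** There is $K\ge1$ such that, for every $m$, the law of $X_t$ is bounded above by a countable sum of log-concave measures whose total masses $p_1,p_2,\dots$ satisfy $\sum_ap_a^{1/4}\le K^m$.

**A.3.** For some $B\ge16$, all coordinates of $Cx_t+b$ lie in $[-B,B]$ with probability one.

Condition A.2 holds with $K=1$ for every Gaussian process, and for every linear process with independent log-concave innovations, in any dimension. It holds with $K=M$ for hidden Markov models with $M$ states and log-concave emissions. It holds with $K=M^{1/4}$ if the inputs lie in the unit cube and their conditional densities given the past are bounded by $M$. Condition A.3 is an alternative that asks for no regularity of the input law. No mixing condition is used.

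**Theorem 4.3.** *Let $0<\varepsilon\le1/2$ and $m=\lceil10\sqrt\kappa\log(\kappa/\varepsilon)\rceil$. Consider a network in $\mathcal E(\kappa)$, and assume A.1 and one of A.2, A.3. Then there is a network (3) with $\|o_t-F(X_t,\theta)\|<\varepsilon$ and*

(a) $\;l_f\le(\kappa/\varepsilon)^{c\kappa}K^{4m}$ *under A.2,*

(b) $\;l_f\le(\log B)^{c\kappa\log(\kappa/\varepsilon)}$ *under A.3.*

For fixed $\kappa$ and $K$, the bound in (a) is polynomial in $1/\varepsilon$. The triangle inequality turns it into a bound on the loss from hard-wiring.

**Corollary 4.4.** *Let $\{(x_t,y_t)\}$ be stationary with $\|y_t\|<\infty$, and assume A.2. With $m$ as in theorem 4.3 and $l_f=\lceil(\kappa/\varepsilon)^{c\kappa}K^{4m}\rceil$,*

$$\inf_\theta\|y_t-F(X_t,\theta)\|\le\inf_{\mathcal E(\kappa)}\|y_t-o_t\|+\varepsilon .$$

*Remark 1.* Theorem 4.3(a) also applies to static inputs. Take a feedforward tanh network with $J$ hidden layers of any width and an arbitrary first layer. Let the later hidden layers have absolute row sums at most $R$, and normalize the output weights as in $\mathcal E(\kappa)$. Under any log-concave input law, one hidden layer of size $(1/\varepsilon)^{O_{J,R}(1)}$ approximates it to error $\varepsilon$. Such networks therefore admit no superpolynomial depth separation.

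*Remark 2.* The learnable hidden layer is indispensable. Let the $x_t$ be independent standard normal vectors and let $q$ be odd. For sets $S$ of $q$ coordinates, put $f_S=\tanh\sum_{j\in S}x_{t,j}$ and $\chi_S=\prod_{j\in S}x_{t,j}$. The $\chi_S$ are orthonormal, and $E(f_S\chi_{S'})=c_q1_{\{S=S'\}}$, where $c_q\ne0$ by formula (a8) below. If a linear space comes within $|c_q|/2$ of every $f_S$, its projection on the span of the $\chi_S$ comes within $1/2$ of every $\chi_S$. Its dimension is then at least $\frac34\binom kq$. Hence no family of fixed features with a linear readout has size polynomial in $k$ and $1/\varepsilon$, even for $D=0$. Related bounds are due to Yehudai & Shamir (2019) and Kamath, Montasser, & Srebro (2020).

The last theorem shows that the dependence on stability and on $B$ is real.

**Theorem 4.5.** *Let $1/2\le\rho<1$ and let $\varepsilon$ be sufficiently small in terms of $\rho$. In each of cases (a) and (b), there are a stationary input process and a network (1) with $\|D\|_\infty\le\rho$ and $\sum_{j=1}^n|w_j|=1$ such that every network (3), of any length $m$, with $\|o_t-F(X_t,\theta)\|\le\varepsilon$ obeys the stated bound.*

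(a) *A.2 holds with $K=1$, and $\;l_f\ge\varepsilon^{\,1-c/\sqrt{1-\rho}}$.*

(b) *A.3 holds for any prescribed $B\ge\log^2(1/\varepsilon)$, and*

$$l_f\ge\frac\varepsilon2\Big(\frac{\log B}4\Big)^{\log(1/\varepsilon)/(35\sqrt{1-\rho})}.$$

*In addition:*

(c) *For infinitely many $n$, there is a network (1) with $n$ units, $|\mathrm{vec}(D)|=1/2$, $\sum_{j=1}^n|w_j|=1$, and independent inputs uniform on a cube, for which error $1/n$ requires $l_f\ge e^{c\sqrt n}$ in (3).*

*Remark 3.* For fixed $\rho\ge1/2$, small $\varepsilon$ and $B\ge\log^2(1/\varepsilon)$, parts (b) of the two theorems determine the worst-case size of (3):

$$\log l_f\asymp\log(1/\varepsilon)\,\log\log B .$$

Part (c) is a depth separation of classical type. It shows that the Frobenius constraint alone gives no bound independent of the width.

*Remark 4.* The lower bounds use the linearity of the delay line and the bound on the $W_j$. They do not cover nonlinear hard-wirings. The inputs in (a) and (b) are a random vector repeated over time. The proof ends with a uniformly mixing variant, for which $K=2$ in (a).

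## 5 Conclusions

For tanh networks with bounded index $\kappa$ and normalized output weights, partial hard-wiring has a polynomial price whenever the inputs satisfy A.1 and A.2. A delay line serves for all such problems, so a search over hard-wirings is not needed to obtain this guarantee. For general stationary inputs, the magnitude of the input weights enters the exponent only through a double logarithm.

Two questions remain. Under the row-sum condition, we have located the exponent between the orders $(1-\rho)^{-1/2}$ and $(1-\rho)^{-2}$, but have not determined it. We also do not know under which further assumptions the approximating weights can be learned efficiently.

## Appendix

Let $\mathcal P:=\{\pi(j+\tfrac12):j\in\mathbb Z\}$. We use the classical identities

$$\sum_{\tau\in\mathcal P}\tau^{-2}=1,\qquad \tanh z=\sum_{\tau\in\mathcal P}\frac z{z^2+\tau^2}.$$

The second series is the symmetric sum of the terms $(z-\mathrm i\tau)^{-1}$. Subtracting two such sums gives, for real $z$ and $u$,

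$$\tanh(z+u)=\tanh z-\sum_{\tau\in\mathcal P}\frac{u}{(z-\mathrm i\tau)(z+u-\mathrm i\tau)}. \tag{a1}$$

**Proof of lemma 4.2.** *Step 1: the tree.* Consider the run started from $a_{t-m}=0$. For $0\le\ell<m$, let $z_{\ell j}$ and $u_{\ell j}$ be the $j$th coordinates of $Cx_{t-\ell}+b$ and $Da_{t-\ell-1}$.

The vertices of the tree are a root $\emptyset$ and all sequences $v=(j_0,\tau_0,\dots,j_\ell,\tau_\ell)$ of units and elements of $\mathcal P$, with $\ell<m$, for which

$$\omega_v:=|w_{j_0}D_{j_0j_1}\cdots D_{j_{\ell-1}j_\ell}|>0.$$

The parent $\bar v$ is obtained by deleting the last pair. Let $\delta_v$ be the last factor of the product, with its sign. Put $\tau_v=\tau_\ell$, $z_v=z_{\ell j_\ell}$, $u_v=u_{\ell j_\ell}$, and

$$g_v=\frac1{z_v-\mathrm i\tau_v},\qquad G_v=\frac1{z_v+u_v-\mathrm i\tau_v},\qquad s_v=\sum_jD_{j_\ell j}\tanh z_{\ell+1,j},$$

except that $s_v=0$ when $\ell=m-1$. At the root put $\omega=1$, $g=G=0$, $u=f_m$, and $s=\sum_jw_j\tanh z_{0j}$.

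Then $|u|,|s|\le R$ everywhere, and $|g_v|,|G_v|\le1/|\tau_v|<1$ off the root. Direct calculation and (a1) give

$$(1+gu)(1-uG)=1,\qquad g(1-uG)=G,\qquad u_v=s_v-\sum_{v':\,\bar v'=v}\delta_{v'}g_{v'}u_{v'}G_{v'}. \tag{a2}$$

Let $\mathcal H$ be the complex Hilbert space with squared norm $|\xi|^2=\sum_v\omega_v|\xi_v|^2$. We also write $|\cdot|$ for operator norms. For a function $h$ with $|h_v|\le1/|\tau_v|$, define

$$(S_h\xi)_v=h_v\xi_{\bar v},\quad (S_h\xi)_\emptyset=0,\qquad (U_h\xi)_v=\sum_{v':\,\bar v'=v}\delta_{v'}h_{v'}\xi_{v'} .$$

The number $|S_h^r|^2$ is the supremum over $v$ of the sum of $\prod|\delta||h|^2$ over downward paths of length $r$ from $v$. Each summation over a $\tau$ contributes a factor at most one. Thus $|S_h^r|\le\max(\gamma_r,\gamma_{r-1})$ for $r\ge1$, where the second term accounts for the root. Also, $U_h$ is the adjoint of $S_{\mathrm{sgn}(\delta)\bar h}$. Consequently

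$$|S_h|,\ |U_h|\le\sqrt R,\qquad \sum_{r\ge0}|S_h^r|,\ \sum_{r\ge0}|U_h^r|\le2\Gamma. \tag{a3}$$

*Step 2: the network as an inverse.* On $\mathcal H\oplus\mathcal H$ define

$$A(\xi,\eta):=(\xi-S_g\xi+g\eta,\ \ \eta-s\xi+U_g\eta).$$

This operator involves the external signals $z$, but not the feedback signals $u$. To solve $A(\xi,\eta)=(\alpha,\beta)$, substitute $\eta=u\xi+\zeta$. After multiplication by $1-uG$, the first equation becomes

$$\xi=S_G\xi-G\zeta+(1-uG)\alpha. \tag{a4}$$

By (a2), this implies $g\eta=gu\,S_G\xi+G(\zeta+u\alpha)$, and hence

$$U_g\eta=(s-u)\xi+U_G(\zeta+u\alpha).$$

Given (a4), the second equation is therefore equivalent to

$$\zeta+U_G\zeta=\beta-U_G(u\alpha). \tag{a5}$$

By (a3), equation (a5) determines $\zeta$ uniquely, and then (a4) determines $\xi$. If $|\alpha|,|\beta|\le1$, we obtain in turn

$$|\zeta|\le4R\Gamma,\qquad |\xi|\le12R\Gamma^2,\qquad |\eta|\le16R^2\Gamma^2 .$$

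So $A$ is invertible and $|A^{-1}|\le20R^2\Gamma^2$. Moreover, $|A|\le1+\sqrt R+R\le3R$.

Let $e_1=(1_\emptyset,0)$ and $e_2=(0,1_\emptyset)$. For $(\alpha,\beta)=e_1$, the right side of (a5) vanishes, because the root is nobody's child. Then $\zeta=0$, $\xi_\emptyset=1$ and $\eta_\emptyset=u_\emptyset$. That is,

$$f_m=\langle A^{-1}e_1,e_2\rangle .$$

*Step 3: expansion.* Put $\hat A=A/(3R)$ and $L=60\kappa$, so that $|\hat A|\le1$ and $|\hat A^{-1}|\le L$. Using the Chebyshev polynomial $T_q$, define a polynomial $p$ of degree $q-1$ by

$$1-xp(x)=T_q(1+L^{-2}-x)\big/T_q(1+L^{-2}).$$

Since $\cosh(1/L)\le1+L^{-2}$, the right side is at most $2e^{-q/L}$ in modulus on $[L^{-2},1]$. This interval contains the spectrum of $\hat A^*\hat A$, so

$$\Big|f_m-\frac1{3R}\big\langle p(\hat A^*\hat A)\hat A^*e_1,e_2\big\rangle\Big|\le2Le^{-q/L}.$$

The coefficients of $1+L^{-2}-x$ have absolute sum at most $3$. The three-term recurrence for $T_q$ then shows that those of $p$ have absolute sum at most $7^q$.

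It remains to expand the matrix products in the orthonormal basis of normalized vertex indicators. Let $h_v=1/|\tau_v|$ and $h_\emptyset=0$, and put

$$\bar A(\xi,\eta):=(\xi+S_h\xi+h\eta,\ \ \eta+R\xi+S_h^*\eta).$$

This operator has nonnegative entries, does not depend on the inputs, and has norm at most $3R$. Now $\tau_vg_v=\mathrm i(1+\mathrm iz_v/\tau_v)^{-1}$, and the constant $1$ is itself a factor allowed by definition 4.1. Thus each entry of $A$ is the corresponding entry of $\bar A$ times a combination of allowed factors whose coefficients have absolute sum at most one. The same holds for the adjoints.

It follows that the $(e_2,e_1)$ entry of a product of $j$ copies of $\hat A$ and $\hat A^*$ is a combination of ridge products of order $j$. The absolute sum of its coefficients is at most the corresponding entry of the product formed from $\bar A/(3R)$ and its adjoint, and so is at most one. Here $j\le2q-1$. Padding with factors $1$ completes the proof. ∎

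Let $\mathcal V$ be the closure in complex $L_2(P)$ of the finite sums $\sum\lambda_j\tanh z_j$, with $z_j$ real affine in $X_t$ and $\sum|\lambda_j|\le1$. By bounded convergence, $\mathcal V$ contains every $\mathrm{sgn}\,z$. Being closed and absolutely convex, it is stable under mixtures of total variation at most one.

Put $h_0(y)=e^{-y^2/2}$ and $h_1(y)=ye^{-y^2/2}$. We work with Gaussian bumps because they behave well under products, an idea that goes back to the bump algebra of Meyer (1992). For the Gaussian itself, a bound like the next one is given by Kainen, Kůrková, & Vogt (2007).

**Lemma A.** *Let $d\ge2$, let $z_1,\dots,z_d$ be real affine functions, and let $\iota_j\in\{0,1\}$. Then $\prod_jh_{\iota_j}(z_j)\in C_0d^2\,\mathcal V$.*

**Proof.** For a standard normal vector $\xi$ in $\mathbb R^d$,

$$\prod_jh_{\iota_j}(z_j)=E\Big[e^{\mathrm i\xi'z}\prod_j(-\mathrm i\xi_j)^{\iota_j}\Big].$$

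Pass to polar coordinates. Since $E\prod|\xi_j|^{\iota_j}\le1$, the right side is a mixture, of total variation at most one, of functions $\varphi(e'z)$ with $e$ a unit vector. Here $\varphi$ is the characteristic function of the chi density $p$ with $N=d+\sum\iota_j$ degrees of freedom, and $2\le N\le2d$.

The function $rp(r)$ is proportional to $r^Ne^{-r^2/2}$. It vanishes at zero together with its derivative, and

$$(rp)''=\big(N(N-1)/r-(2N+1)r+r^3\big)p .$$

Both $rp$ and $(rp)''$ have $L_1$ norm $O(N^2)$. Two integrations by parts give $|\varphi'(y)|=O(N^2)/(1+y^2)$. Since $\varphi(\pm\infty)=0$, we have $\varphi(y)=\frac12\int\mathrm{sgn}(y-\beta)\varphi'(\beta)\,d\beta$, and the lemma follows. ∎

**Lemma B.** *If $\nu$ is log-concave with total mass $|\nu|$, and $z_1,\dots,z_p$ are real affine functions, then*

$$\int_{(0,\infty)^p}\Big(\int\prod_jh_1(s_jz_j)^2\,d\nu\Big)^{1/4}\prod_j\frac{ds_j}{s_j}\le C_1^p\,|\nu|^{1/4}.$$

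**Proof.** We use the inequality of Carbery & Wright (2001, theorem 8) in degree one: if $Z$ is an affine function of a log-concave random vector and $E|Z|=1$, then $P(|Z|\le x)\le C_2x$ for all $x>0$.

Let $h_\pm(y)=y^2e^{-y^2}1_{\{\pm y>0\}}$. As $h_\pm(y)\le\min(|y|,2e^{-|y|})$, we get $Eh_\pm(sZ)\le\min(s,2C_2/s)$. The measure $ds/s$ is invariant under scaling, so for every log-concave $\nu$ and affine $z$,

$$\int_0^\infty\Big(\int h_\pm(sz)\,d\nu\Big)^{1/4}\frac{ds}s\le C_3|\nu|^{1/4}. \tag{a6}$$

This is trivial if $z=0$ almost everywhere.

Now write $h_1^2=h_++h_-$, expand the product into $2^p$ terms, and use the subadditivity of the fourth root. Each $h_\pm$ is a log-concave function. Therefore $\prod_{j<p}h_\pm(s_jz_j)\,d\nu$ is log-concave or zero, and (a6) can be applied to it to integrate out $s_p$. Repeating this for $s_{p-1},\dots,s_1$ proves the lemma with $C_1=2C_3$. ∎

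**Lemma C.** *Let $\Pi$ be one of the ridge products of lemma 4.2, of order $d=2q$. Put $M=K^m$ under A.2 and $M=(\log B)^d$ under A.3. For every $\eta>0$, $\Pi$ is within distance $\eta$ of $C_4^dM^2\eta^{-1}\mathcal V$.*

**Proof.** Elementary Gaussian integrals give

$$\frac1{1+\mathrm iz}=\int_0^\infty\big(s\,h_0(sz)-\mathrm i\,h_1(sz)\big)e^{-s^2/2}\,ds,\qquad \tanh z=\int_0^\infty h_1(sz)\,\vartheta(s)\,ds,$$

where $\vartheta(s)=\sum_{\tau\in\mathcal P}e^{-s^2\tau^2/2}$. The first mixture has total variation below $3$. Comparison with an integral gives $\vartheta(s)\le2/s$, and $e^{-x}\le1/x$ gives $\vartheta(s)\le2/s^2$.

Let $z_1,\dots,z_p$ be the arguments of the tanh factors. Let $\Pi_s$ be the product obtained on replacing each $\tanh z_j$ by $h_1(s_jz_j)$. Then $\Pi=\int\Pi_s\,d\mu(s)$, where $d\mu=\prod\vartheta(s_j)\,ds_j$. By lemma A, $\Pi_s\in3^dC_0d^2\mathcal V$. Also,

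$$\|\Pi_s\|\le\Big\|\prod_{j\le p}h_1(s_jz_j)\Big\| .$$

We claim that

$$\int\|\Pi_s\|^{1/2}\,d\mu(s)\le H:=C_5^dM. \tag{a7}$$

Under A.2, use $\vartheta(s)\le2/s$ and the subadditivity of the fourth root, and apply lemma B to each dominating measure. Under A.3 we have $|h_1(sz_j)|\le\min(1,sB)$, and the claim follows from

$$\int_0^\infty\min(1,sB)^{1/2}\vartheta(s)\,ds\le6+2\log B\le8\log B .$$

Discard those $s$ for which $\|\Pi_s\|^{1/2}\le\eta/H$. By (a7) and Minkowski's inequality, this changes $\Pi$ by at most $\eta$ in norm. By Markov's inequality, the remaining set has $\mu$-measure at most $H^2/\eta$. ∎

**Proof of theorem 4.3.** The sequence $\gamma_r$ is submultiplicative and has sum $\Gamma\le\sqrt\kappa$. Some $r$ with $1\le r\le e\Gamma$ has $\gamma_r\le1/e$, since otherwise the sum would exceed $\Gamma$. Hence $\gamma_m\le\Gamma e^{1-m/(e\Gamma)}$. With our choice of $m$, the error in (2) is at most $\varepsilon/8$.

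Apply lemma 4.2 with $q=\lceil60\kappa\log(960\kappa/\varepsilon)\rceil$, which makes its error at most $\varepsilon/8$. Apply lemma C to each $\Pi_\iota$ with $\eta=7^{-q}\varepsilon/8$, and take real parts. We find that $o_t-w_0$ is within $3\varepsilon/8$ of the closed convex hull of the functions $\pm V\tanh z$, where

$$V=C_6^qM^2/\varepsilon\ge1 .$$

By Maurey's sampling lemma (see Barron, 1993, lemma 1), each element of this hull is within $2V/\sqrt{l_f}$ of an average of $l_f$ such functions. Take $l_f=\lceil(16V/\varepsilon)^2\rceil$. The total error is then at most $\varepsilon/2$, and the output weights $\pm V/l_f$ lie in $[-1,1]$. Since $q=O(\kappa\log(\kappa/\varepsilon))$, both bounds on $l_f$ follow. ∎

For the lower bounds, fix $0\le\alpha<1$ and put $\lambda=1-\alpha$. For real $z$, let $\phi(z)$ be the solution of $\phi=\tanh(z+\alpha\phi)$. This function is odd and has Lipschitz constant $1/\lambda$.

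**Lemma D.** *Let $\beta>0$, let $d$ be odd, and let $e_1,\dots,e_d$ be independent uniform signs with average $\bar e$. Then*

$$\Delta:=\big|E[\phi(\beta\bar e)\,e_1\cdots e_d]\big|\ge\frac{\lambda^2}{96\beta}\exp(-6d\lambda^{3/2}/\beta).$$

**Proof.** Consider the iterates $\phi_0=0$, $\phi_{j+1}=\tanh(z+\alpha\phi_j)$ on $\mathrm{Re}\,z>0$. They are holomorphic, have nonnegative real part, and are bounded by $\coth\mathrm{Re}\,z$. By Vitali's theorem they converge to a holomorphic extension of $\phi$.

A holomorphic function with nonnegative real part on this half-plane, real on the positive axis, has the form $az+\int_{[0,\infty)} z(z^2+y^2)^{-1}d\sigma(y)$ with $a\ge0$ and $\sigma$ a positive measure (Cauer, 1932). Here $a=0$, since $\phi$ is bounded on the reals.

Inverting the series $z=\lambda\phi+\phi^3/3+\phi^5/5+\cdots$ and comparing expansions at zero, by monotone convergence, gives

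$$\int y^{-2}d\sigma=\frac1\lambda,\qquad\int y^{-4}d\sigma=\frac1{3\lambda^4},\qquad\int y^{-6}d\sigma\le\frac1{3\lambda^7}.$$

Under the probability measure $3\lambda^4y^{-4}d\sigma$, Markov's inequality shows that $\lambda^3/4\le y^2\le12\lambda^3$ with probability at least $1/2$. Therefore $\sigma\{y^2\le12\lambda^3\}\ge\lambda^2/96$.

For $v>0$, the formula for the $d$th finite difference of $1/x$ gives

$$E\Big[\frac{e_1\cdots e_d}{\bar e-\mathrm iv}\Big]=\pm\frac{d\cdot d!}{\prod_{j=1,3,\dots,d}(j^2+d^2v^2)},$$

with a sign depending only on $d$. The denominator is at most $(d!!)^2\cosh(\pi dv/2)$, and $d\cdot d!\ge(d!!)^2$. So the modulus is at least $e^{-\pi dv/2}$.

Finally, $\phi(\beta\bar e)=\beta^{-1}\int\mathrm{Re}\,(\bar e-\mathrm iy/\beta)^{-1}d\sigma(y)$. All $y$ contribute to the expectation with the same sign. Keep only those with $y^2\le12\lambda^3$, and use $\pi\sqrt3<6$. ∎

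**Proof of theorem 4.5.** We use the discriminator method of Hajnal et al. (1993). The input law in (b) spreads its mass over many scales, as do the hard distributions for the greater-than function (Braverman & Weinstein, 2016).

*Step 1: one unit is almost uncorrelated with parity.* Let $x\in[-1,1]^d$ have independent, identically distributed, symmetric coordinates with no atom at zero. Put $\chi=\prod_j\mathrm{sgn}\,x_j$ and $\varphi(s)=E\sin(s|x_1|)$. The Fourier representation

$$\tanh z=\int_0^\infty\frac{\sin(sz)}{\sinh(\pi s/2)}\,ds \tag{a8}$$

and independence give, for every affine function $z$ of $x$,

$$|E(\chi\tanh z)|\le\Lambda:=\frac2\pi\,(\sup|\varphi|)^{d-1}\int_0^\infty|\varphi(s)|\,\frac{ds}s .$$

In (a) and (c), let $x_1$ be uniform on $[-1,1]$. Then $\varphi(s)=(1-\cos s)/s$ and $\Lambda=Q^{d-1}$, where $Q=\sup|\varphi|<1$.

In (b), let $\log|x_1|$ be uniform on $[-\frac12\log B,0]$. Then, for $s>0$,

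$$|\varphi(s)|=\frac2{\log B}\Big|\int_{s/\sqrt B}^s\frac{\sin y}y\,dy\Big|\le\frac2{\log B}\min\Big(s,\,2,\,\frac{2\sqrt B}s\Big).$$

For small $\varepsilon$ we have $\log B\ge6$, and so $\Lambda\le2(4/\log B)^{d-1}$.

*Step 2: the target.* For odd $d\ge3$, use the network

$$a_{t,j}=\tanh(Bx_{t,j})\quad(j\le d),\qquad o_t=a_{t,d+1}=\tanh\Big(\alpha a_{t-1,d+1}+\frac\beta d\sum_{j\le d}a_{t-1,j}\Big).$$

Let $x_t=x$ for all $t$. Then $o_t=\phi(\beta d^{-1}\sum_j\tanh Bx_j)$, so that

$$|E(\chi o_t)|\ge\Delta-\frac\beta\lambda E|\tanh Bx_1-\mathrm{sgn}\,x_1| . \tag{a9}$$

Each hidden unit of (3) is the tanh of an affine function of $x$, and $E\chi=0$. Hence $|E(\chi F)|\le l_f\Lambda$. If $\Delta\ge5\varepsilon$, the last term of (a9) is at most $\varepsilon$, and $\|o_t-F\|\le\varepsilon$, it follows that

$$l_f\ge\varepsilon/\Lambda. \tag{a10}$$

*Step 3: parts (a) and (b).* Take $\alpha=2\rho-1$ and $\beta=1-\rho$, so that $\|D\|_\infty=\rho$ and $\lambda=2\beta$. Let $d$ be the largest odd integer not exceeding $\log(1/\varepsilon)/(34\sqrt\beta)$. For small $\varepsilon$, lemma D gives

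$$\Delta\ge\frac\beta{24}e^{-17d\sqrt\beta}\ge\frac\beta{24}\sqrt\varepsilon\ge5\varepsilon,\qquad\text{while}\qquad d-1\ge\frac{\log(1/\varepsilon)}{35\sqrt\beta}.$$

The last term of (a9) is at most $1/(2B)$ in (a), where we take $B=1/\varepsilon$. It is at most $e^{-2\sqrt B}\le\varepsilon$ in (b). Both assertions now follow from (a10).

*Step 4: part (c).* Take $\alpha=0$ and $\beta=d$. Replace each of the first $d$ units by $4d$ copies, each with outgoing weight $1/(4d)$. Then $n=4d^2+1$ and $|\mathrm{vec}(D)|=1/2$. The output depends on $x_{t-1}$ alone. We may thus take the inputs independent over time, and apply step 1 conditionally on all inputs other than $x_{t-1}$.

Let $\varepsilon=1/n$ and $B=dn$. For large $d$ we have $\Delta\ge e^{-6}/(96d)\ge5\varepsilon$, and the last term of (a9) is at most $d/B=\varepsilon$. So $l_f\ge Q^{1-d}/n\ge e^{c\sqrt n}$.

*Step 5: the mixing variant of remark 4.* Choose $T$ with $2\alpha^T\le\varepsilon$. At each step, redraw the input independently with probability $p>0$, where $(1-p)^T\ge1/4$, and otherwise repeat it. This Markov chain is uniformly mixing. In case (a) it satisfies A.2 with $K=2$, since a window is log-concave given its pattern of redraws.

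Condition on the event that none of the last $T$ steps was a redraw. The conditional root mean square error is at most $2\varepsilon$, and $o_t$ is within $\varepsilon$ of its value under constant input. Given the redraw times and the earlier draws, each hidden unit of (3) is again the tanh of an affine function of the current draw. Thus $l_f\Lambda\ge\Delta-4\varepsilon\ge\varepsilon$, which is (a10). ∎
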